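# Linear Bregman ADMM with Irregular Block Schedules: Sharp Convergence Conditions for Bounded Iterates under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear Bregman ADMM for nonconvex, nonsmooth, nonseparable problems is known to converge with finite length if its iterates are bounded, its potential has the Kurdyka–Łojasiewicz (KL) property, and every block is updated in every iteration. We keep the smoothness, range, kernel and penalty assumptions of that theorem, and let the nonsmooth blocks follow an arbitrary schedule. Only the smooth block and the multiplier must be updated each time. We prove that the theorem remains true for a given schedule if and only if its complete sweeps have positive lower density. No uniform bound on the time between updates is needed. For bounded runs on problems with KL exponent $1/2$, we give a second necessary and sufficient condition. For exponents $\theta\in(1/2,1)$, we compute from the schedule a critical exponent below which all bounded runs converge and above which convergence can fail. In particular, gaps of order $k^\alpha$ between updates are admissible when $\alpha<1-\theta$. An explicit four-block example shows that this bound, and the resulting rate, cannot be improved.

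## 1. Introduction

We study the linearly constrained problem

$$\min\ \sum_{i=1}^N f_i(x_i)+g(x,y)\qquad\text{s.t.}\quad \sum_{i=1}^N A_ix_i+By=b. \tag{1}$$

Here $N\ge2$, $x=(x_1,\dots,x_N)$, each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and $g$ is differentiable. No convexity is assumed.

Chao, Deng, and Jian [1] proposed a linear Bregman alternating direction method of multipliers (LBADMM) for (1). Their main theorem [1, Theorem 2], written out for $N=2$, states that under Assumption 1 below a bounded run has finite length and converges to a critical point if the potential has the KL property. Their method updates every block in every iteration. This is restrictive when blocks differ in cost or are available only intermittently. We ask exactly which update schedules preserve the theorem.

Li and Pong [2], Wang et al. [3], and Wang et al. [4] proved related KL convergence theorems for nonconvex ADMM. Lin et al. [5] recently treated two nonsmooth blocks under a subtransversality condition. These methods also use full sweeps. Hong et al. [6] allowed random selection, or selection with bounded gaps, and proved stationarity of limit points.

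For block descent methods, Xu and Yin [7] and Latafat et al. [8] proved whole-sequence convergence with bounded gaps. The preprint [9] obtains it for randomized rules without compulsory sweeps. For convex problems, Tseng and Bertsekas [10] allowed sweeps of growing length whose reciprocal lengths have a divergent sum. Powell [11] showed that coordinate methods can cycle on nonconvex functions. We know of no earlier necessary and sufficient condition on the schedule for KL convergence, either for ADMM or for block gradient descent.

Call an interval $W$ of iterations *complete* if every $x_i$ is updated during it. Put

$$J(k)=\max_{\mathcal W}\#\mathcal W,\qquad S(k)=\max_{\mathcal W}\sum_{W\in\mathcal W}\frac1{|W|}, \tag{2}$$

where $\mathcal W$ ranges over families of disjoint complete intervals within the first $k$ iterations. Thus $J$ counts sweeps, and $S$ weights them in the manner of [10]. Our results concern bounded runs under Assumption 1, with $y$ and the multiplier updated in every iteration.

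1. The conclusion of [1, Theorem 2] holds for all KL problems if and only if $\liminf J(k)/k>0$. The original theorem is the case $J(k)=k$.
2. It holds for all problems with KL exponent $1/2$ if and only if $S(k)/\log k\to\infty$.
3. For an exponent $\theta\in(1/2,1)$, it holds for all problems if $\theta<\theta_*$ and fails for some problem if $\theta>\theta_*$, where
$$\theta_*=\frac12+\frac12\liminf_{k\to\infty}\frac{\log(1+S(k))}{\log k}.$$
4. For $\theta\in(1/2,1)$ and gaps $O(k^\alpha)$ with $0<\alpha<1-\theta$, the error is $O(k^{-(1-\theta-\alpha)/(2\theta-1)})$. An explicit problem with four blocks attains this rate, and has a nonconvergent run when $\alpha=1-\theta$.

The telescoping argument of [1] needs a subgradient bound after each iteration, which is unavailable here. Instead, we bound how much $S$ can grow while the potential gap halves.

Section 2 collects the tools. Section 3 states the algorithm and proves convergence. Section 4 proves the converse results, and Section 5 concludes.

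## 2. Preliminaries

We write $u=(x,y)$, $w=(x,y,\lambda)$, $Ax=\sum_iA_ix_i$, and $r=Ax+By-b$. The symbol $\partial$ denotes the limiting subdifferential [12]. The Bregman distance of $\phi$ is $\Delta_\phi(y,y')=\phi(y)-\phi(y')-\langle\nabla\phi(y'),y-y'\rangle$. The letters $C,c$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors.

Let $F(u)$ be the objective of (1) if $r=0$, and $+\infty$ otherwise.

**Definition 1.** A point $w$ is a *critical point* of (1) if

$$A_i^T\lambda\in\partial f_i(x_i)+\nabla_{x_i}g(u)\ \ (1\le i\le N),\qquad B^T\lambda=\nabla_yg(u),\qquad r=0. \tag{3}$$

A *desingularizer* is a continuous concave function $\chi:[0,\varepsilon)\to[0,\infty)$ with $\chi(0)=0$ that is $C^1$ on $(0,\varepsilon)$ with $\chi'>0$.

**Definition 2** (see [13]). A proper lower semicontinuous function $f$ has the *KL property* at $v^*\in\operatorname{dom}f$ if some desingularizer satisfies

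$$\chi'(f(v)-f(v^*))\operatorname{dist}(0,\partial f(v))\ge1 \tag{4}$$

for all $v$ near $v^*$ with $0<f(v)-f(v^*)<\varepsilon$. It has *exponent* $\theta\in[0,1)$ there if one can take $\chi(s)=Cs^{1-\theta}$.

At a noncritical point every exponent works. A semialgebraic function has some exponent at every point of its domain [13].

**Lemma 1** (see [14, Lemma 6]). *Suppose $f$ is constant on a compact set $\Omega$ and has the KL property at each of its points. Then (4) holds, with one $\chi$ and one $\varepsilon$, on a neighborhood of $\Omega$.*

The proof in [14] adds finitely many local desingularizers, so a common exponent is preserved.

If $\nabla h$ is $l$-Lipschitz, the descent lemma states that $|h(v')-h(v)-\langle\nabla h(v),v'-v\rangle|\le\frac l2\|v'-v\|^2$. If also $h\ge0$, the choice $v'=v-\nabla h(v)/l$ gives

$$\|\nabla h\|^2\le2lh. \tag{5}$$

**Definition 3.** A *schedule* is a sequence of nonempty sets $I_k\subseteq\{1,\dots,N\}$, $k\ge0$. A *window* $[k,l)=\{k,\dots,l-1\}$ is *complete* if $I_k\cup\dots\cup I_{l-1}=\{1,\dots,N\}$. The functions $J(k)$ and $S(k)$ are defined by (2), with windows contained in $[0,k)$. The schedule has *gaps* $O(k^\alpha)$ if, for some $C$, the window $[k,k+\lceil Ck^\alpha\rceil)$ is complete for all large $k$.

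**Lemma 2.** *Every schedule has the following properties.*

(i) *$J(k)^2/k\le S(k)\le J(k)$. If $N=2$, then $S(k)\ge J(k)/2$.*

(ii) *Gaps $O(k^\alpha)$ with $0\le\alpha<1/2$ imply $S(k)\ge ck^{1-2\alpha}$ for large $k$.*

(iii) *Let $T_k$ be the length of a shortest complete window containing $k$, with $T_k=\infty$ if there is none. Then $\sum_{k<K}T_k^{-2}\le5S(K)+1$.*

*Proof.* (i) The first inequality is Cauchy–Schwarz, and the second holds because $|W|\ge1$. If $N=2$, every complete window contains a complete window of length at most two.

(ii) The second half of $[0,k)$ contains at least $ck^{1-\alpha}$ disjoint complete windows. Apply (i).

(iii) Indices with $T_k>K-k$ contribute at most $\sum_{m\ge2}m^{-2}<1$. Each remaining $k$ lies in a complete window $W_k\subseteq[0,K)$ of length $T_k$. Inspect these windows from shortest to longest, and keep each one that is disjoint from those already kept.

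Every $W_k$ then meets a kept window $W$ with $|W|\le T_k$, so $T_k\ge\max\{|W|,\operatorname{dist}(k,W)\}$. The indices assigned to $W$ in this way contribute at most
$$3|W|\cdot|W|^{-2}+2\sum_{m>|W|}m^{-2}\le5/|W|.$$
Sum over the kept windows. ∎

Section 4 needs a nonnegative version of Whitney's extension theorem. The proof uses the convex envelope formula of Azagra, Le Gruyer, and Mudarra [15].

**Lemma 3.** *Let $V$ be a Euclidean space, $M>0$, $v^k,h^k\in V$, and $H_k\in\mathbb R$. Suppose that for all $k<l$,*

$$\begin{gathered}\|h^l-h^k\|\le M\|v^l-v^k\|,\qquad \|h^k\|^2\le MH_k,\\ |H_l-H_k-\langle h^k,v^l-v^k\rangle|\le M\|v^l-v^k\|^2.\end{gathered} \tag{6}$$

*Then there is $H:V\to[0,\infty)$ with $24M$-Lipschitz gradient such that $H(v^k)=H_k$ and $\nabla H(v^k)=h^k$.*

*Proof.* Put $P_k^\pm(v)=H_k+\langle h^k,v-v^k\rangle\pm4M\|v-v^k\|^2$. Let $s=\|v-v^k\|$ and $t=\|v-v^l\|$. By (6), the affine parts of $P_k^\pm$ and $P_l^\pm$ differ at $v$ by at most $M(s+t)^2+M(s+t)t\le4M(s^2+t^2)$. Also $P_k^+\ge H_k-\|h^k\|^2/(16M)\ge0$. Hence
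$$H^-:=\max\{0,\sup_kP_k^-\}\le H^+:=\inf_kP_k^+.$$

Let $f=H^++4M\|\cdot\|^2$, let $f^c$ be its greatest convex minorant, and set $H=f^c-4M\|\cdot\|^2$. Since $H^-+4M\|\cdot\|^2$ is convex, we have $H^-\le H\le H^+$. This gives nonnegativity and the prescribed values and gradients.

The function $f-8M\|\cdot\|^2$ is concave. Therefore, for each $d$, the function $v\mapsto\frac12(f^c(v+d)+f^c(v-d))-8M\|d\|^2$ is a convex minorant of $f$, and so is at most $f^c$. It follows that $f^c-8M\|\cdot\|^2$ is concave. As $f^c$ is convex, its gradient is $16M$-Lipschitz. ∎

## 3. Algorithm and Convergence

**Algorithm 1** (LBADMM with schedule $\{I_k\}$). Choose $w^0$ with $x_i^0\in\operatorname{dom}f_i$. At iteration $k$, set $x_i^{k+1}=x_i^k$ for $i\notin I_k$. Update the blocks $i\in I_k$ one after another, in any order, and then update $y$ and $\lambda$:

$$\begin{aligned}
x_i^{k+1}&\in\arg\min_{x_i}\Big\{f_i(x_i)+\langle\nabla_{x_i}g(u^k),x_i\rangle+\frac\beta2\Big\|A_ix_i+\sum_{j\ne i}A_j\tilde x_j+By^k-b-\frac{\lambda^k}\beta\Big\|^2+\Delta_{\varphi_i}(x_i,x_i^k)\Big\},\\
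y^{k+1}&\in\arg\min_y\Big\{g(x^{k+1},y)+\frac\beta2\Big\|Ax^{k+1}+By-b-\frac{\lambda^k}\beta\Big\|^2+\Delta_\phi(y,y^k)\Big\},\\
\lambda^{k+1}&=\lambda^k-\beta r^{k+1}.
\end{aligned} \tag{7}$$

Here $\tilde x_j$ is the latest value of block $j$. As in [1], the minimizers are assumed to exist.

**Remark 1.** For $N=2$ and $I_k=\{1,2\}$, in the natural order, this is the algorithm of [1]. The analysis below concerns a single run, so the schedule may be random or may depend on the iterates.

We use the assumptions of [1], with the same constants, throughout this section.

**Assumption 1.**

(i) $\nabla g$ is $l_g$-Lipschitz.

(ii) $B\ne0$, and $\operatorname{Im}B$ contains $b$ and every $\operatorname{Im}A_i$.

(iii) $\nabla\varphi_i$ and $\nabla\phi$ are Lipschitz, the latter with constant $l_\phi$.

(iv) $\varphi_i$ and $\phi$ are strongly convex with moduli $\delta_i>l_g$ and $\delta_\phi>0$.

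(v) With $\mu^{-2}$ the smallest positive eigenvalue of $B^TB$,
$$\beta>\max\Big\{\frac{6\mu^2(2l_\phi^2+l_g^2)}{\delta_\phi},\ \max_i\frac{6\mu^2l_g^2}{\delta_i-l_g}\Big\}.$$

We also use the potential of [1]. With $c_0=3\mu^2l_\phi^2/\beta$ and $\hat w=(w,\hat y)$, put

$$L_\beta(w)=\sum_if_i(x_i)+g(u)-\langle\lambda,r\rangle+\frac\beta2\|r\|^2,\qquad \hat L(\hat w)=L_\beta(w)+c_0\|y-\hat y\|^2. \tag{8}$$

The elements $v$ of $\partial\hat L(\hat w)$ are given by

$$\begin{aligned}
v_{x_i}&=\xi_i+\nabla_{x_i}g(u)-A_i^T\lambda+\beta A_i^Tr,\qquad \xi_i\in\partial f_i(x_i),\\
v_y&=\nabla_yg(u)-B^T\lambda+\beta B^Tr+2c_0(y-\hat y),\\
v_\lambda&=-r,\qquad v_{\hat y}=-2c_0(y-\hat y).
\end{aligned} \tag{9}$$

Set $\hat w^k=(w^k,y^{k-1})$ and $d_k=\|u^{k+1}-u^k\|$. The next lemma checks that [1, Lemmas 4 and 5] remain valid when blocks are skipped.

**Lemma 4.** *There is $\sigma>0$ such that, for $k\ge1$,*

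$$\|w^{k+1}-w^k\|\le C(d_k+d_{k-1}),\qquad \hat L(\hat w^{k+1})\le\hat L(\hat w^k)-\sigma d_k^2. \tag{10}$$

*Proof.* Optimality in the $y$-step gives

$$B^T\lambda^{k+1}=\nabla_yg(u^{k+1})+\nabla\phi(y^{k+1})-\nabla\phi(y^k). \tag{11}$$

Since $\lambda^{k+1}-\lambda^k\in\operatorname{Im}B$, its norm is at most $\mu\|B^T(\lambda^{k+1}-\lambda^k)\|$. Subtracting consecutive instances of (11) yields

$$\|\lambda^{k+1}-\lambda^k\|^2\le3\mu^2\big(l_g^2d_k^2+l_\phi^2\|y^{k+1}-y^k\|^2+l_\phi^2\|y^k-y^{k-1}\|^2\big). \tag{12}$$

This proves the first assertion.

In each subproblem of (7), compare the minimizer with the old value of the block. Add these inequalities and apply the descent lemma to $g(\cdot,y^k)$. The multiplier step raises $L_\beta$ by $\|\lambda^{k+1}-\lambda^k\|^2/\beta$, so
$$L_\beta(w^{k+1})\le L_\beta(w^k)-\sum_i\frac{\delta_i-l_g}2\|x_i^{k+1}-x_i^k\|^2-\frac{\delta_\phi}2\|y^{k+1}-y^k\|^2+\frac1\beta\|\lambda^{k+1}-\lambda^k\|^2.$$
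Inserting (12) proves the second assertion with
$$\sigma=\min\Big\{\frac{\delta_\phi}2-\frac{3\mu^2(2l_\phi^2+l_g^2)}\beta,\ \min_i\frac{\delta_i-l_g}2-\frac{3\mu^2l_g^2}\beta\Big\}>0.\qquad∎$$

A subgradient bound is available at the end of each complete window.

**Lemma 5.** *There is $C$ such that every complete window $[k,l)$ with $k\ge1$ satisfies*

$$\frac{\operatorname{dist}(0,\partial\hat L(\hat w^l))^2}{l-k}\le C\sum_{j=k-1}^{l-1}d_j^2. \tag{13}$$

*Proof.* Fix $i$, and let $j$ be the last index in the window with $i\in I_j$. Then $x_i^l=x_i^{j+1}$. The constraint residual just after this update differs from $r^{j+1}$ by at most $Cd_j$. Since $\lambda^j-\beta r^{j+1}=\lambda^{j+1}$, optimality gives $\xi_i\in\partial f_i(x_i^l)$ with
$$\|\xi_i+\nabla_{x_i}g(u^{j+1})-A_i^T\lambda^{j+1}\|\le Cd_j.$$
By (10), replacing $w^{j+1}$ with $w^l$ changes the left side by at most $C(d_{k-1}+\dots+d_{l-1})$.

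By (10), (11) and the multiplier step, the vectors $r^l$, $y^l-y^{l-1}$ and $\nabla_yg(u^l)-B^T\lambda^l$ have norm at most $C(d_{l-1}+d_{l-2})$. Thus (9) gives a subgradient of norm at most $C(d_{k-1}+\dots+d_{l-1})$. Apply Cauchy–Schwarz and $l-k+1\le2(l-k)$. ∎

When (13) is summed over disjoint windows, each $d_j^2$ occurs at most twice.

**Theorem 1.** *Suppose that Assumption 1 holds, $\{w^k\}$ is bounded, and $S(k)\to\infty$. Let $\Omega$ be the cluster set of $\{\hat w^k\}$. Then:*

(i) *$\Omega$ is nonempty and compact, $\operatorname{dist}(\hat w^k,\Omega)\to0$, and every point of $\Omega$ satisfies $r=0$ and $\hat y=y$;*

(ii) *$\hat L$ equals the finite number $\hat L^*=\lim_k\hat L(\hat w^k)$ on $\Omega$;*

(iii) *some cluster point of $\{w^k\}$ is critical.*

*Proof.* A proper lower semicontinuous function is bounded below on bounded sets. Hence (10) shows that $\hat L^*$ is finite, $\sum d_k^2<\infty$, and $w^{k+1}-w^k\to0$. This gives (i).

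(ii) Let $\hat w^k\to\hat w^*$ along a subsequence. For large $k$, each block has already been updated, so $x_i^k$ solves one of the subproblems in (7). The smooth parts of these subproblems have a common Lipschitz constant on a ball containing the iterates. Therefore
$$f_i(x_i^k)\le f_i(x_i^*)+C\|x_i^k-x_i^*\|.$$
Together with lower semicontinuity, this gives $f_i(x_i^k)\to f_i(x_i^*)$ along the subsequence. Thus $\hat L(\hat w^*)=\hat L^*$.

(iii) If $\operatorname{dist}(0,\partial\hat L(\hat w^l))$ were eventually bounded away from zero, summing (13) would show that $S$ is bounded. So this distance tends to zero along a convergent subsequence. By (ii) and closedness of the subdifferential, the limit satisfies $0\in\partial\hat L(\hat w^*)$. By (9), this implies (3). ∎

We now prove the main convergence result.

**Theorem 2** (strong convergence). *Suppose that Assumption 1 holds, $\{w^k\}$ is bounded, and $\hat L$ has the KL property at each point of $\Omega$. Assume one of the following:*

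(a) *$\liminf J(k)/k>0$, or equivalently $\liminf S(k)/k>0$;*

(b) *$\hat L$ has exponent $\theta\in(1/2,1)$ on $\Omega$, and $S(k)\ge ck^\nu$ for large $k$, where $\nu>2\theta-1$;*

(c) *$\hat L$ has exponent $1/2$ on $\Omega$, and $S(k)/\log k\to\infty$.*

*Then $\sum_k\|w^{k+1}-w^k\|<\infty$, and $\{w^k\}$ converges to a critical point $w^*$. In case (b),*
$$\|w^k-w^*\|=O\big(k^{-(\nu-2\theta+1)/(4\theta-2)}\big).$$
*In case (c), if $S(k)\ge ck^\nu$ for large $k$ with $\nu>0$, the error is $O(\exp(-c'k^\nu))$ for some $c'>0$.*

*Proof.* The equivalence in (a) is Lemma 2(i). In all three cases $S(k)\to\infty$. By (10) and Theorem 1(iii), it suffices to bound the tails of $\sum d_k$.

Put $e_k=\hat L(\hat w^k)-\hat L^*$. If some $e_k$ vanishes, the run is eventually constant. Assume therefore that all $e_k$ are positive. Lemma 1 gives $\chi$ and $k_0\ge2$ such that
$$\chi'(e_l)\operatorname{dist}(0,\partial\hat L(\hat w^l))\ge1\qquad(l\ge k_0).$$

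Choose $n_0\ge1$ with $2^{-n_0}<e_{k_0}$. For $n\ge n_0$, let $K_n$ be the last index $k$ with $e_k>2^{-n}$, and put $\ell_n=2^{-n}\chi'(2^{-n})$. Then $K_n\to\infty$. Concavity gives $\ell_n\le2(\chi(2^{-n})-\chi(2^{-n-1}))$. With (10), we obtain

$$\sum_n\ell_n<\infty,\qquad \sum_{j>K_n}d_j^2\le2^{-n}/\sigma. \tag{14}$$

The key estimate is

$$S(K_n)\le K_{n_0}+\sum_{m=n_0+1}^n\big(2+C2^m\ell_m^2\big). \tag{15}$$

To prove it, take disjoint complete windows $[k,l)\subseteq[0,K_n)$. Those with $l\le K_{n_0}$ contribute at most $K_{n_0}$ to (2). Group the others by the index $m$ for which $K_{m-1}<l\le K_m$.

The first two windows of a group contribute at most $2$. Every later window of the group has $k-1>K_{m-1}$. It also has $e_l>2^{-m}$, so $\chi'(e_l)\le\chi'(2^{-m})$. Hence (13) gives
$$\frac1{l-k}\le C\chi'(2^{-m})^2\sum_{j=k-1}^{l-1}d_j^2.$$
By (14), these windows together contribute at most $C2^{-m}\chi'(2^{-m})^2=C2^m\ell_m^2$. This proves (15).

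*Case (a).* For large $n$ we have $K_n\le CS(K_n)$. Cauchy–Schwarz, (14) and (15) give
$$\sum_{K_{n-1}<j\le K_n}d_j\le C\sqrt{2^{-n}K_n}\le C\sqrt n\,2^{-n/2}+C\sum_{m=n_0+1}^n2^{-(n-m)/2}\ell_m.$$
The last term is a convolution of two summable sequences. The right side is therefore summable in $n$.

*Cases (b) and (c).* Here $2^m\ell_m^2=C2^{(2\theta-1)m}$. So (15) gives $S(K_n)\le C2^{(2\theta-1)n}$ in case (b), and $S(K_n)\le Cn$ in case (c). If $K_{n-1}<k\le K_n$, then $e_k\le2^{1-n}$ and $S(k)\le S(K_n)$. Consequently, for large $k$,
$$e_k\le CS(k)^{-1/(2\theta-1)}\ \text{ in case (b)},\qquad e_k\le C\exp(-cS(k))\ \text{ in case (c)}.$$
Cauchy–Schwarz on the windows $[2^mk,2^{m+1}k)$ gives
$$\sum_{j\ge k}d_j\le\sum_{m\ge0}\big(2^mk\,e_{2^mk}/\sigma\big)^{1/2}.$$
In case (b) this is dominated by a convergent geometric series, because $\nu>2\theta-1$. In case (c) it converges because eventually $e_k\le k^{-2}$. Substituting the bounds on $e_k$ gives the stated rates. ∎

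**Remark 2.** With $I_k=\{1,\dots,N\}$ we have $S(k)=k$. Case (a) is then [1, Theorem 2], and the rates are the usual KL rates [16]. Case (a) also permits gaps proportional to $k$. For example, one block may be switched off throughout every window $[4^n,2\cdot4^n)$, with all blocks active at the other times. The last step of the proof, from decay of values to finite length, is a known device; see for example [17].

**Corollary 1.** *Under Assumption 1, a bounded run has finite length and converges to a critical point in each of the following situations.*

(i) *$\hat L$ has exponent $\theta\in[1/2,1)$ on $\Omega$, and the gaps are $O(k^\alpha)$ with $0\le\alpha<1-\theta$. If $\theta>1/2$, the error is $O(k^{-(1-\theta-\alpha)/(2\theta-1)})$.*

(ii) *The functions $f_i$ and $g$ are semialgebraic, and $\log J(k)/\log k\to1$.*

(iii) *$\hat L$ has the KL property on $\Omega$, and the schedule is a stationary ergodic process with $\mathbb P(i\in I_0)>0$ for every $i$. Here one null set of schedules is excluded, and it does not depend on the problem.*

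*Proof.* For (i), use Lemma 2(ii) with Theorem 2(b) or (c).

For (ii), $\hat L$ is semialgebraic and constant on the compact set $\Omega$. It therefore has a common exponent $\theta\in(1/2,1)$ there. By Lemma 2(i), $S(k)\ge k^\nu$ eventually for every $\nu<1$.

For (iii), every block occurs almost surely, so some window $[0,T)$ is complete with probability $\pi>0$. By the ergodic theorem, the indices $k$ for which $[k,k+T)$ is complete almost surely have density $\pi$. Such windows are disjoint when their starting points are congruent modulo $T$. Hence $\liminf J(k)/k\ge\pi/T$. ∎

The KL hypothesis can be checked on the original problem. The following transfer is in the spirit of the calculus in [18]; see also [5].

**Proposition 1.** *If $F$ has the KL property at $u^*$, then $\hat L$ has it at $(u^*,\lambda^*,y^*)$ for every $\lambda^*$. An exponent $\theta\ge1/2$ is preserved.*

*Proof.* Let $v\in\partial\hat L(\hat w)$. By (9), the vectors $r$, $y-\hat y$, $\nabla_yg(u)-B^T\lambda$ and $\xi_i+\nabla_{x_i}g(u)-A_i^T\lambda$ have norm at most $C\|v\|$. The point $u'=(x,y-B^\dagger r)$ is feasible, where $B^\dagger$ is the pseudoinverse. Moreover,
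$$(\xi,0)+\nabla g(u')-(A^T\lambda,B^T\lambda)\in\partial F(u').$$
This is immediate for regular subgradients $\xi_i$. It passes to limiting ones because, by Assumption 1(ii), every point near $x$ extends to a feasible point near $u'$.

Using $\langle\lambda,r\rangle=\langle B^T\lambda,B^\dagger r\rangle$ and the descent lemma, we obtain
$$\operatorname{dist}(0,\partial F(u'))\le C\|v\|,\qquad|\hat L(\hat w)-F(u')|\le C\|v\|^2.$$

Let $\hat w$ be near the given point, with $e=\hat L(\hat w)-F(u^*)$ small and positive. Either $C\|v\|^2\ge e/2$, or $e/2<F(u')-F(u^*)<3e/2$. In the second case, (4) for $F$ gives $C\chi'(e/2)\|v\|\ge1$. Thus a large multiple of $\sqrt s+\chi(s/2)$ is a desingularizer for $\hat L$. ∎

## 4. Counterexamples

All examples have $f_i=0$, $A_i=0$, $B=1$, $b=0$, and $g$ independent of $y\in\mathbb R$. Take $\phi(y)=y^2/2$, $\varphi_i=\|\cdot\|^2/(2\eta)$ with $\eta l_g<1$, and any $\beta$ satisfying Assumption 1(v). Start with $y^0=\lambda^0=0$. Then Assumption 1 holds, $y^k=\lambda^k=0$ for all $k$, and (7) becomes

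$$x_i^{k+1}=x_i^k-\eta\nabla_{x_i}g(x^k)\qquad(i\in I_k). \tag{16}$$

The KL property and exponent of $g$ pass to $F$, and by Proposition 1 to $\hat L$ on $\Omega$.

A *$\kappa$-profile* is an even convex function $\psi$ on $\mathbb R$ such that $\psi(0)=0$, $\psi'>0$ on $(0,\infty)$, and $\psi'$ is $\kappa$-Lipschitz. For $p\ge2$, let $\psi_p$ be the $\kappa$-profile with
$$\psi_p'(t)=\frac\kappa{p-1}\min\{t,1\}^{p-1}\qquad(t\ge0).$$

Trajectories that spiral toward a circle are classical for functions without the KL property [19]. The next theorem produces them on KL functions, for a prescribed schedule.

**Theorem 3.** *Let $N\ge2$, and let a schedule be given. In each of the following cases there is a problem satisfying Assumption 1, with $g\ge0$ and with $F$ having the KL property on its whole domain, on which Algorithm 1 has a bounded nonconvergent run:*

(a) *$\liminf S(k)/k=0$;*

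(b) *$\liminf S(k)/k^{2\theta-1}<\infty$, where $\theta\in(1/2,1)$;*

(c) *$\liminf S(k)/\log k<\infty$.*

*The function $F$ can be chosen with exponent $\theta$ in case (b), and with exponent $1/2$ in case (c).*

*Proof.* We first prescribe a run and then build $g$ around it. Let $\kappa\le1/(8N)$, and let $\psi$ be any $\kappa$-profile. In Steps 1–3, the constants $C,c$ depend only on $N$.

*Step 1: the run.* Write $x_i=(a_i,a_i',\tau_i)\in\mathbb R\times\mathbb R\times\mathbb R^2$ and $z(x)=\sum_ia_i=\langle\mathbf e,x\rangle$. Start with $a_i=a_i'=1/N$ and unit vectors $\tau_i$. Let $U_i=\{k:i\in I_k\}$, with $\operatorname{dist}(k,\emptyset)=\infty$. Given $x^k$, define

$$\begin{gathered}
z_k=z(x^k),\qquad s_k=\psi'(z_k),\qquad \rho_i^k=\min\{1+\kappa\operatorname{dist}(k,U_i),\,1/z_k\},\\
\pi_k=\frac N{\|\rho^k\|^2},\qquad q_i^k=\pi_k(\rho_i^k)^2,\qquad \omega_k=2s_k\sqrt{\pi_k}.
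\end{gathered} \tag{17}$$

Let $Q_k$ be the rotation through the angle $\omega_k$. For every $i$, put
$$G_i^k=(s_kq_i^k,\ s_kq_i^k,\ \tau_i^k-Q_k\tau_i^k).$$
Set $x_i^{k+1}=x_i^k-G_i^k$ for $i\in I_k$, and leave the other blocks fixed. The weights $q_i^k$ place the slope of $\psi$ mostly on blocks that are far from their update times.

Inductively $0<z_k\le1$, and $\rho_i^k=1$ for $i\in I_k$. Also

$$\sum_iq_i^k=N,\qquad z_k^2\le\pi_k\le1,\qquad z_k-z_{k+1}=|I_k|s_k\pi_k\le N\kappa z_k\le z_k/8. \tag{18}$$

Since $z_k-z_{k+1}\ge z_k^2\psi'(z_k)$, we have $z_k\downarrow0$. The coordinates $a_i=a_i'$ are nonincreasing with total decrease $1$, and $\|\tau_i^k\|=1$. So the run is bounded. Each iteration rotates at least one $\tau_i$ through the angle $\omega_k$, and $\omega_k\to0$. Hence the run does not converge if $\sum\omega_k=\infty$.

We claim that $|\rho_i^{k+1}-\rho_i^k|\le C\kappa$. The first entry of the minimum in (17) changes by at most $\kappa$, and the second increases. So only an increase from $\rho_i^k=1/z_k$ needs attention. In that case $\pi_k\le Nz_k^2$, and (18) gives $1/z_{k+1}-1/z_k\le2N^2\kappa$. This proves the claim.

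It follows that
$$\|q^{k+1}-q^k\|+|\sqrt{\pi_{k+1}}-\sqrt{\pi_k}|\le C\kappa\sqrt{\pi_k}.$$
We also have $|s_{k+1}-s_k|\le N\kappa s_k\pi_k$ and $\omega_k\le2\kappa$. Hence $|\omega_{k+1}-\omega_k|\le C\kappa\omega_k$. The vectors $h^k=G^k-s_k\mathbf e$ therefore satisfy

$$\begin{gathered}h^k\perp\mathbf e,\qquad\|h^k\|\le Cs_k,\\ \|h^{k+1}-h^k\|\le C\kappa\omega_k,\qquad\|x^{k+1}-x^k\|\le C\omega_k.\end{gathered} \tag{19}$$

*Step 2: interpolation.* Let $\Pi$ be the orthogonal projection onto $V=\mathbf e^\perp$. It leaves the coordinates $a_i'$ and $\tau_i$ unchanged. Put
$$v^k=\Pi x^k,\qquad H_k=\sum_{j\ge k}\langle h^j,x^j-x^{j+1}\rangle.$$
The $j$th term equals $|I_j|\big(s_j^2\pi_j(2\pi_j-1)+4\sin^2(\omega_j/2)\big)$. Since $\omega_j^2/2\le4\sin^2(\omega_j/2)\le\omega_j^2$, it lies between $s_j(z_j-z_{j+1})$ and five times that number. Convexity of $\psi$ and $s_{j+1}\ge s_j/2$ now give

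$$\psi(z_k)\le H_k\le10\psi(z_k). \tag{20}$$

We verify (6) with $M=C\kappa$. By (5), (19) and (20), $\|h^k\|^2\le C\kappa H_k$. For $k<l$, put $\Lambda=\sum_{k\le j<l}\omega_j$.

Suppose first that $\Lambda\le1$. Between times $k$ and $l$, some $\tau_i$ turns through an angle in $[\Lambda/N,1]$. So $\|v^l-v^k\|\ge c\Lambda$. By (19), $\|h^l-h^k\|\le C\kappa\Lambda$, and
$$|H_l-H_k-\langle h^k,v^l-v^k\rangle|=\Big|\sum_{k\le j<l}\langle h^j-h^k,x^{j+1}-x^j\rangle\Big|\le C\kappa\Lambda^2.$$

Suppose next that $\Lambda>1$. By (18), $z_j-z_{j+1}\ge\omega_jz_j/2$, so $z_l\le\exp(-1/2)z_k$. The coordinates $a_i'$ then give $\|v^l-v^k\|\ge cz_k$. On the other hand, $\|h^k\|,\|h^l\|\le C\kappa z_k$ and $0\le H_k,H_l\le5\kappa z_k^2$.

Thus (6) holds in both cases. Lemma 3 supplies $H\ge0$ on $V$ with $C\kappa$-Lipschitz gradient, $H(v^k)=H_k$, and $\nabla H(v^k)=h^k$.

*Step 3: a KL objective.* Fix a concave nondecreasing $C^2$ function $\gamma$ on $[0,\infty)$ that equals the identity on $[0,11]$ and is constant on $[12,\infty)$. Define
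$$\Gamma(t_1,t_2)=t_1+t_1\gamma(t_2/t_1),\qquad\Gamma(0,t_2)=0,$$
and
$$g_1(x)=\psi(z(x)),\qquad g_2(x)=H(\Pi x),\qquad g=\Gamma(g_1,g_2).$$

The function $\Gamma$ is homogeneous of degree one and is $C^2$ on the closed quadrant except at the origin. Hence $\|\nabla\Gamma\|\le C$ and $\|\nabla^2\Gamma\|\le C/(t_1+t_2)$. By (5),
$$\|\nabla g_1\|^2+\|\nabla g_2\|^2\le C\kappa(g_1+g_2).$$
So, outside the closed set $Z=\{g_1=g_2=0\}$, the local Lipschitz modulus of $\nabla g$ is at most $C\kappa$.

On $Z$ we have $\nabla g_1=\nabla g_2=0$, and also $\nabla g=0$ because $g_1\le g\le13g_1$. Thus $\|\nabla g(x)\|\le C\kappa\operatorname{dist}(x,Z)$ when $Z$ is nonempty. Treating separately the segments that meet $Z$ and those that avoid it, we find that $\nabla g$ is globally $C\kappa$-Lipschitz. Now fix $\kappa$, depending only on $N$, so that $l_g<1$.

By (20), $g=g_1+g_2$ near each $x^k$. Hence $\nabla g(x^k)=s_k\mathbf e+h^k=G^k$. The prescribed run is therefore (16) with $\eta=1$.

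Concavity of $\gamma$ gives $\partial_1\Gamma=1+\gamma(t)-t\gamma'(t)\ge1$, where $t=t_2/t_1$. Since $g_2$ is constant along $\mathbf e$, it follows that $\|\nabla g(x)\|\ge|\psi'(z(x))|$. Together with $g\le13g_1$, this yields
$$\chi'(g(x))\|\nabla g(x)\|\ge1\quad\text{whenever }g(x)>0,\qquad\text{where }\chi(s)=13\psi^{-1}(s/13).$$
Here $\psi^{-1}$ is the inverse on $[0,\infty)$, which is concave. So $g$ has the KL property everywhere. It has exponent $1-1/p$ if $\psi$ is a multiple of $|t|^p$ near zero.

*Step 4: choice of the profile.* We record three consequences of the hypothesis $\sum\omega_k<\infty$, and then choose $\psi$ so that they are contradictory.

First, $\omega_k\ge2z_ks_k$, and the sequence $z_ks_k$ is nonincreasing. Summability therefore implies

$$Kz_K\psi'(z_K)\to0\qquad(K\to\infty). \tag{21}$$

Second, if some $\rho_i^k$ equals $1/z_k$, then $\sqrt{\pi_k}\le\sqrt Nz_k$. Otherwise $\|\rho^k\|\ge\kappa T_k/2$, because $T_k\le1+2\max_i\operatorname{dist}(k,U_i)$. In both cases (18) gives

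$$z_k-z_{k+1}\le C_1\big(\omega_kz_k+\psi'(z_k)T_k^{-2}\big), \tag{22}$$

with $C_1$ independent of $\psi$.

Third, let $0<t<1$, and let $k_1$ be the first index with $z_{k_1}\le t$. Then $z_{k_1}\ge7t/8$. If $z_K\le t/2$, sum (22) over $[k_1,K)$ and use Lemma 2(iii):
$$\frac{3t}8\le C_1t\sum_{k\ge k_1}\omega_k+C_1\psi'(t)(5S(K)+1).$$
Since $k_1\to\infty$ as $t\to0$, for all small $t$ we have

$$\frac{\psi'(t)}t(S(K)+1)<\frac1{20C_1}\quad\Longrightarrow\quad z_K>\frac t2. \tag{23}$$

In case (a), choose indices $m_n$, $n\ge1$, with $m_{n+1}\ge4m_n$ and $S(m_n)+1\le32^{-n}m_n$. Set
$$\psi'=\kappa4^{n-1}/m_n\quad\text{on }[4^{-n}/2,\,4^{-n}].$$
Interpolate affinely between these intervals, and extend $\psi'$ as a constant beyond $1/4$. The slopes lie in $[0,\kappa16^n/m_n]\subseteq[0,\kappa]$, so this defines a $\kappa$-profile. For $t=4^{-n}$ and $K=m_n$, the left side of the premise in (23) is at most $2^{-n}$. Hence $Kz_K\psi'(z_K)\ge\kappa/8$ for large $n$, contradicting (21).

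In case (b), take $\psi=\psi_p$ with $p=1/(1-\theta)$. For some $C_2$ and infinitely many $K$, we have $S(K)+1\le C_2K^{(p-2)/p}$. For these $K$, the premise in (23) holds with $t=\varepsilon K^{-1/p}$, if $\varepsilon$ is a small fixed number. Thus $Kz_K^p\ge(\varepsilon/2)^p$ infinitely often, contradicting (21).

In case (c), choose $C_2$ with $S(K)\le C_2\log K$ infinitely often. Take $\psi(t)=\varepsilon t^2/2$ with $\varepsilon=\min\{\kappa,1/(20C_1C_2)\}$. By (18) and (22),
$$\log(z_k/z_{k+1})\le2C_1(\omega_k+\varepsilon T_k^{-2}).$$
Summing and using Lemma 2(iii) gives $\log(1/z_K)\le O(1)+\frac12\log K$ infinitely often. This again contradicts (21).

In each case, therefore, $\sum\omega_k=\infty$, and the run does not converge. ∎

Theorems 2 and 3 together prove statements 1–3 of the Introduction.

The objectives in Theorem 3 are tailored to the schedule. The next example shows that the threshold also occurs for an elementary function. As in Powell's example [11], the idea is to move each coordinate only when its partial derivative is small.

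**Theorem 4.** *Let $\theta\in[1/2,1)$, $p=1/(1-\theta)$, $\kappa=1/10$, and*

$$g(x)=(x_1-x_2)(x_3-x_4)+\psi_p(x_3+x_4), \tag{24}$$

*with four scalar blocks. This function has exponent $\theta$ everywhere, and is semialgebraic when $\theta$ is rational. For (16) with $\eta=1/3$, the following hold.*

(i) *Some schedule with gaps $O(k^{1-\theta})$ has a bounded nonconvergent run.*

(ii) *If $\theta>1/2$ and $0<\alpha<1-\theta$, some schedule with gaps $O(k^\alpha)$ has a convergent run whose error is at least $ck^{-(1-\theta-\alpha)/(2\theta-1)}$ for large $k$.*

*Proof.* Put $P=x_1-x_2$, $D=x_3-x_4$, $z=x_3+x_4$, and $M=x_1+x_2$. We may take $l_g=2+2\kappa<3$. Also $\|\nabla g\|\ge c(|P|+|D|+|\psi_p'(z)|)$. So the critical set is $\{P=D=z=0\}$. Near each of its points, $|g|\le C\|\nabla g\|^{1/\theta}$, which gives the exponent.

Fix $\zeta\in(0,1]$ and put $q=p-2+\zeta>0$. We update one block per iteration, and group the iterations into rounds. Let $z_j$ be the value of $z$ at the start of round $j$. Put $s_j=\psi_p'(z_j)$ and $\varepsilon_j=z_j^\zeta s_j$. At the start of round $j$ we maintain

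$$\varepsilon_j\le(-1)^jD\le3\varepsilon_j,\qquad s_j/2\le(-1)^jP\le s_j. \tag{25}$$

Choose the initial point to satisfy (25), with $z_0>0$ small. Since $\varepsilon_j/z_j\le z_0^q$, we can arrange that $\varepsilon_j\le s_j/4$, and that $z_j-z_{j+1}\le5\varepsilon_j$ implies $z_{j+1}\ge z_j/2$ and $\varepsilon_{j+1}\ge2\varepsilon_j/3$.

We describe an even round. Odd rounds are obtained by exchanging $x_1$ with $x_2$ and $x_3$ with $x_4$. This exchange preserves $g,z,M$ and reverses the signs of $P,D$.

First choose block 1 or block 2, and update it until $s_j+P\le2\varepsilon_j$. Each step lowers $P$ by $D/3\in[\varepsilon_j/3,\varepsilon_j]$. The phase therefore takes $\asymp z_j^{-\zeta}$ steps and ends with $\varepsilon_j<s_j+P\le2\varepsilon_j$. It changes $M$ by an amount between $s_j$ and $2s_j$, downward for block 1 and upward for block 2.

Next update block 3 until $D\le-\varepsilon_j$. Each step lowers both $D$ and $z$ by $(\psi_p'(z)+P)/3$. Before each step we have $0\le z_j-z<4\varepsilon_j$, so $\psi_p'(z)+P\in[\varepsilon_j/2,2\varepsilon_j]$. The phase therefore ends within 24 steps, with
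$$\varepsilon_j\le-D\le2\varepsilon_j,\qquad2\varepsilon_j\le z_j-z_{j+1}\le5\varepsilon_j.$$
Since $s_{j+1}\ge s_j-\varepsilon_j/2$, we also have $s_{j+1}/2\le-P\le s_{j+1}$. Thus (25) holds for round $j+1$.

Now $z_j-z_{j+1}\asymp z_j^{1+q}$, so $z_{j+1}^{-q}-z_j^{-q}\asymp1$ and $z_j\asymp j^{-1/q}$. Round $j$ has $\asymp j^{\zeta/q}$ iterations and starts at time $\asymp j^{1+\zeta/q}$. It moves $M$ by $\asymp j^{-(p-1)/q}$, in the direction of our choice.

Use the same direction in rounds $2m$ and $2m+1$. This pair of rounds then updates all four blocks. Hence the gaps are $O(k^\alpha)$ with $\alpha=\zeta/(q+\zeta)$.

For (i), take $\zeta=1$. Then $\alpha=1/p=1-\theta$, and round $j$ moves $M$ by $\asymp1/j$. These amounts tend to zero and have a divergent sum. We can therefore drive $M$ alternately above $1$ and below $0$ while keeping it bounded. Since $P,D,z\to0$, the run is bounded and does not converge.

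For (ii), $\alpha$ ranges over $(0,1-\theta)$ as $\zeta$ ranges over $(0,1)$. Always move $M$ upward. The run converges, and at an iteration $k$ in round $j$ the distance of $M$ from its limit is at least
$$\sum_{m>j}s_m\asymp j^{-(1-\zeta)/q}\asymp k^{-(1-\zeta)/(q+\zeta)}.$$
Finally, $(1-\zeta)/(q+\zeta)=(1-\theta-\alpha)/(2\theta-1)$. ∎

**Remark 3.** The function (24) is unbounded below. Taking each $f_i$ to be the indicator of a large interval makes the problem bounded below. This changes neither the run nor the exponent at its cluster points.

## 5. Conclusions

Under Assumption 1, we have determined the schedules for which every bounded run of LBADMM on a KL problem has finite length and converges to a critical point. They are exactly those whose complete sweeps have positive lower density. When the KL exponent is known, sparser schedules are allowed, and the growth of $S$ determines the critical exponent.

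For $\theta\in(1/2,1)$, Theorems 2(b) and 3(b) leave undecided the schedules with $\theta_*=\theta$ and $S(k)/k^{2\theta-1}\to\infty$. We have also not treated outdated gradients or skipped updates of $(y,\lambda)$.
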